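\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\BST}{\mathrm{BST}}
\newcommand{\JS}{\mathrm{JS}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}

\title{Exact Phase Transitions for Convex Vector Compressed Sensing with Gaussian Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Vector Compressed Sensing, one $n\times N$ matrix measures all $B$ columns of a row-sparse signal. Dey and Donoho found experimentally that $\ell_{2,1}$ minimization has its phase transition at the minimax risk of BlockSoft Thresholding, and proposed the non-convex algorithm SteinSense to get below it. We determine the limits of Convex Optimization in this problem for noiseless iid Gaussian measurements. First, we locate the $\ell_{2,1}$ transition for every signal and every $B$, even $B\gg N$, with an error $O(N^{-1/6}\sqrt{\log N})$ in $n/N$ that does not depend on $B$. The location depends only on the sparsity $\eps$ and on the second moment of the directions of the nonzero rows. It equals the BlockSoft curve if these directions are isotropic, and is strictly higher otherwise. Second, for fixed $B$ and iid rows whose nonzero part has a density and a finite second moment, we find the best transition over all convex penalties that do not depend on the data. Row-separable penalties approach it, and for centered Gaussian rows it is the BlockSoft curve. For such rows, the State Evolution threshold of SteinSense is strictly below that of every such penalty once $B>2/\eps$.
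\end{abstract}

\section{Introduction}

A hyperspectral camera records a whole spectrum at each pixel, and an MR spectrometer does the same at each voxel. Such instruments apply one sampling pattern to many channels, and the channels tend to be active at the same few locations. The designer needs to know how much undersampling this shared sparsity allows, and how the answer changes when the channels are numerous or correlated.

Formally, let $X\in\R^{N\times B}$ have rows $X_1,\dots,X_N$, of which $k=N\eps$ are nonzero. One observes $Y=AX$, where $A\in\R^{n\times N}$ has iid centered Gaussian entries and $\delta=n/N<1$. The standard reconstruction is
\begin{equation}\label{eq:l21}
\text{Minimize }\|Z\|_{2,1}=\sum_{i=1}^N|Z_i|\text{ such that }AZ=Y.
\end{equation}
For $B=1$ this is Basis Pursuit, whose phase transition is the Donoho--Tanner curve.

\citet{dey} studied (\ref{eq:l21}) for $B>1$ in a large computational experiment. They observed a transition at $M_\BST(\eps,B)$, the minimax risk of BlockSoft Thresholding, which tends to $2\eps-\eps^2$ as $B\to\infty$. Their algorithm SteinSense instead approaches the diagonal $\delta=\eps$, and they concluded that Convex Optimization has a fundamental limit. Their theorems, however, concern message passing with symmetric exchangeable rows. They do not locate the transition of (\ref{eq:l21}), and they do not rule out a better convex penalty.

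We settle both points. The transition of (\ref{eq:l21}) is given by one formula, valid for every signal and uniformly in $B$. It shows that the BlockSoft curve is the \emph{best case} for (\ref{eq:l21}). For fixed $B$ and sparse iid rows with a density and a finite second moment, we then find the best transition over all convex penalties fixed in advance of the data.

\section{Related works and our contributions}

The scalar transition is due to \citet{dt}. For a measurement map with iid Gaussian entries, the inequality of \citet{gordon} and the kinematic bounds of \citet{almt} locate the transition of any convex program. This covers block sparsity when all $NB$ entries of $X$ are mixed by one large matrix \citep{stojnic,djm}, which Dey and Donoho call Array Compressed Sensing. It does not cover $X\mapsto AX$, whose matrix consists of $B$ identical blocks.

For $Y=AX$, the worst case of (\ref{eq:l21}) is no better than for $B=1$ \citep{vdb}, while \citet{er} gave sufficient conditions that improve with $B$ for random signals. \citet{owj} found a threshold for support recovery by the group Lasso at the scale $k\log(N-k)$. For standard Gaussian designs it involves the top eigenvalue of the matrix $\Theta$ below. Precise asymptotics for convex problems with a bounded number of columns have been obtained by message passing \citep{loureiro} and by the Kac--Rice method \citep{ams}, and a Gaussian min-max theorem for matrix variables has just appeared \citep{mcgmt}. To our knowledge, none of these works gives the transition of (\ref{eq:l21}) uniformly in $B$.

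For $B=1$, \citet{cm} bounded from below the error of convex penalties that satisfy a width condition; see \citet{tyr} for other designs. \citet{celentano} used optimal transport to relate symmetric penalties to separable ones.

We answer three questions.
\begin{enumerate}
\item \emph{Where is the transition of (\ref{eq:l21}) for a given signal?} Theorem~\ref{thm:main} gives its location for all $X$ and $B$.
\item \emph{When do more channels help?} Theorem~\ref{thm:shape} shows that, at fixed $\eps$, the distance to $2\eps-\eps^2$ is of the order of the mean squared cosine between nonzero rows.
\item \emph{Can another convex penalty do better?} Theorem~\ref{thm:all} gives the optimum for the iid priors described above. For centered Gaussian rows, the answer is no.
\end{enumerate}

The proofs share a comparison tool, Theorem~\ref{thm:compare}, which we prove because we need its explicit dependence on the number of columns. We bound the density of a convex minimizer, in the spirit of \citet{ams}. The determinant that arises is controlled by an induction modeled on the capacity method of \citet{gurvits}. To remove the dependence on $B$, we project the channels at random \citep{jl}. \citet{me} used such a projection to design an algorithm, whereas we apply it to primal and dual certificates.

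\paragraph{Remarks on Notations.} We write $|\cdot|$ for the Euclidean norm, $\ip\cdot\cdot$ for the trace inner product, $Z_S$ for the rows of $Z$ indexed by $S$, and $\|Z\|_{2,\infty}=\max_i|Z_i|$. A \emph{standard Gaussian} vector or matrix has iid $N(0,1)$ entries. Both $A$ and $g\in\R^B$ are standard Gaussian, since the scale of $A$ does not affect our programs. Absolute constants are denoted by $C$, and $0<\eps<1$. We recall from \citet{djm} that
\begin{equation}\label{eq:bst}
M_\BST(\eps,B)=\min_{\tau>0}\Big\{\eps\Big(1+\frac{\tau^2}B\Big)+\frac{1-\eps}B\,\E(|g|-\tau)_+^2\Big\},
\end{equation}
where the minimizer solves $\eps\tau=(1-\eps)\E(|g|-\tau)_+$.

Two elementary facts recur. In a Hilbert space, for $e\ne0$ and $0\le\rho<1$,
\begin{equation}\label{eq:angle}
\|e-f\|\le\rho\|e\|\quad\Longrightarrow\quad f\neq0\ \text{ and }\ \ip ef^2\ge(1-\rho^2)\|e\|^2\|f\|^2 .
\end{equation}
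A centered Gaussian quadratic form $T$ has $\E T^4\le15(\E T^2)^2$, so H\"older's inequality gives
\begin{equation}\label{eq:quad}
(\E T_+)^2\ge\E T^2/60,\qquad \P(T\ge0)\ge1/60 .
\end{equation}

\section{The Phase Transition for Every Signal}

Let $S$ index the nonzero rows of $X$. Let $U\in\R^{k\times B}$ have rows $X_i/|X_i|$, $i\in S$, and put
\[
\Theta=U^\top U/k .
\]
Its eigenvalues $\theta_1,\dots,\theta_B$ are nonnegative and sum to one. Define
\begin{equation}\label{eq:M}
M(\eps,\Theta)=\inf_{v,\tau}\ \max_{b:\theta_b>0}\Big\{\eps(1+\tau_b^2\theta_b)+(1-\eps)\,\E\big(g_b-\tau_bv_b(g)\big)^2\Big\},
\end{equation}
where $\tau\in\R^B$ and $v$ ranges over measurable maps from $\R^B$ to its unit ball.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds for all $N\ge2$, all $B\ge1$, every fixed $X\in\R^{N\times B}$ with $N\eps$ nonzero rows, and every
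\[
\eta\ge C\sqrt{\log N}\,\min\{BN^{-1/2},\,N^{-1/6}\}.
\]
With probability at least $1-100e^{-\eta^2N/100}$:
\begin{enumerate}
\item[(a)] if $\delta\ge M(\eps,\Theta)+\eta$, then $X$ is the unique solution of (\ref{eq:l21});
\item[(b)] if $\delta\le M(\eps,\Theta)-\eta$, then $X$ is not a solution of (\ref{eq:l21}).
\end{enumerate}
\end{theorem}

The proof occupies Sections~\ref{sec:compare} and~\ref{sec:track}. The next theorem describes the curve.

\begin{theorem}\label{thm:shape}
For all $\eps$, $B$ and $\Theta$,
\[
M_\BST(\eps,B)\le M(\eps,\Theta)\le M_\BST(\eps,1).
\]
The first inequality is an equality if and only if $\Theta=I_B/B$. Moreover,
\begin{equation}\label{eq:frame}
\frac{\eps}{480}\Tr\Theta^2\le\frac{M(\eps,\Theta)-(2\eps-\eps^2)}{(1-\eps)^2}\le C\Tr\Theta^2 .
\end{equation}
\end{theorem}

\begin{remark}
The convex experiments of \citet{dey} use iid sign-symmetric entries. There $\Theta\to I_B/B$, and our theorems prove the observed curve. Now take entries distributed as $|N(0,1)|$, for which their message passing algorithms show no change in transition. The limit of $\Theta$ has Rayleigh quotient at least $2/\pi$ on the all-ones vector. By (\ref{eq:frame}), the transition of (\ref{eq:l21}) then stays a fixed distance above $2\eps-\eps^2$, however large $B$ is. In general $\Tr\Theta^2=k^{-2}\sum_{i,j}\ip{U_i}{U_j}^2$, and its reciprocal acts as the effective number of channels.
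\end{remark}

It helps to rewrite (\ref{eq:M}). Set $v_b=0$ when $\theta_b=0$, and for the other $b$ put
\[
c_b(v)=\E g_bv_b,\qquad n_b(v)=\big(\eps\theta_b+(1-\eps)\E v_b^2\big)^{1/2}.
\]
Minimizing over $\tau_b$, and changing the sign of $v_b$ if needed, gives
\begin{equation}\label{eq:M2}
\sqrt{1-M(\eps,\Theta)}=\max_v\ \min_{b:\theta_b>0}\frac{(1-\eps)c_b(v)}{n_b(v)}>0 .
\end{equation}
The maximum is attained because the positive superlevel sets are closed, bounded and convex in $L^2$, hence weakly compact. Formula (\ref{eq:M2}) also shows that $M$ is continuous wherever $\Theta\succ0$.

\begin{proof}[Proof of Theorem \ref{thm:shape}]
Write $M=M(\eps,\Theta)$. The choice $v_b=\sqrt{\theta_b}\,g_b/\max(|g_b|,\tau)$, $\tau_b=\tau/\sqrt{\theta_b}$ gives $M\le M_\BST(\eps,1)$. If $\Theta=I_B/B$, the choice $v=g/\max(|g|,\tau)$, $\tau_b=\tau$ gives $M\le M_\BST(\eps,B)$.

Take an optimal pair in (\ref{eq:M}) with $\tau_b>0$. Let $\sigma_b=1/\tau_b$, or $\sigma_b=0$ if $\theta_b=0$, and let $\bar\sigma^2$ be the average of the $\sigma_b^2$. Summing the terms of (\ref{eq:M}) with weights $\sigma_b^2$ gives
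\[
(M-\eps)B\bar\sigma^2\ge\eps+(1-\eps)\,\E\chi\Big(\sum_b\sigma_b^2g_b^2\Big),\qquad \chi(s)=(\sqrt s-1)_+^2 .
\]
The function $\chi$ is convex, and strictly so on $(1,\infty)$. Averaging over permutations shows that the expectation is at least $\E\chi(\bar\sigma^2|g|^2)$, strictly unless all $\sigma_b$ agree. So $M\ge M_\BST(\eps,B)$ by (\ref{eq:bst}). In case of equality, all $\sigma_b$ agree, $v$ is the projection of $\bar\sigma g$ onto the ball, and all terms of (\ref{eq:M}) equal $M$. This forces the $\theta_b$ to be equal.

Let $\beta$ be the middle term of (\ref{eq:frame}), so that $1-\beta=\max_v\min_bc_b^2/n_b^2$. We have $\beta\ge0$ because $\sum c_b^2\le\E|v|^2\le\sum n_b^2$. For the lower bound we may assume $\beta<\eps/2$. Since $\E v_b^2\ge c_b^2$, the optimal $v$ satisfies $c_b^2\ge(1-2\beta/\eps)\theta_b$. With $y_b=\sqrt{\theta_b}\,g_b$, it follows that
\[
\E(|y|-1)_+^2\le\E|v-y|^2\le2-2\sum_bc_b\sqrt{\theta_b}\le4\beta/\eps .
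\]
For $T=|y|^2-1$, Cauchy--Schwarz gives $(\E T_+)^2\le16\beta/\eps$. By (\ref{eq:quad}), $(\E T_+)^2\ge\Tr\Theta^2/30$, which proves the lower bound.

For the upper bound, discard the coordinates with $\theta_b=0$. The function $a\mapsto\E\log\sum_be^{a_b}g_b^2-\sum_b\theta_ba_b$ is invariant under common shifts of the $a_b$, and coercive modulo them. Its minimizer yields $s_b>0$ with $\sum s_b^2=1$ such that $y_b=s_bg_b$ and $v=y/|y|$ satisfy $\E v_b^2=\theta_b$. By Cauchy--Schwarz, $\theta_b\ge s_b^2/\E(g_b^2|y|^2)\ge s_b^2/3$. If some $s_b^2>1/10$, the bound is therefore trivial. Otherwise
\[
\E|y|^{-4}=\int_0^\infty z\prod_b(1+2zs_b^2)^{-1/2}\,dz\le\int_0^\infty z(1+z/5)^{-5}\,dz\le C.
\]
H\"older's inequality and the equivalence of moments of Gaussian quadratic forms now give
\[
1-\frac{c_b^2}{n_b^2}\le\frac{\E(v_b-y_b)^2}{\theta_b}\le3\,\E\frac{g_b^2(|y|^2-1)^2}{|y|^2}\le C\sum_js_j^4\le C\Tr\Theta^2 .\qedhere
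\]
\end{proof}

\section{A Comparison Theorem for Repeated Measurements}\label{sec:compare}

Call a square integrable random matrix $H\in\R^{N\times r}$ \emph{$\lambda$-aligned} if it is defined jointly with a standard Gaussian matrix $G$ having $N$ rows, and
\[
(\E\,G^\top H)^\top(\E\,G^\top H)\succeq\lambda\,\E\,H^\top H .
\]
Then $H\Pi$ is $\lambda$-aligned for every fixed matrix $\Pi$. If $H\ne0$, Cauchy--Schwarz gives $\lambda\le N$.

\begin{theorem}\label{thm:compare}
There is an absolute constant $C_0$ with the following property. Let $N\ge2$ and $t\geq 0$, let $H\in\R^{N\times r}$ be $\lambda$-aligned, and let $F:\R^{N\times r}\to(-\infty,\infty]$ be convex with $F(H)$ integrable. If
\[
\sqrt\lambda\ge\sqrt n+C_0r\sqrt{\log N}+2t,
\]
then with probability at least $1-e^{-t^2}$ over $A$, some $H'$ satisfies $AH'=0$ and $F(H')\le\E F(H)$.
\end{theorem}

\begin{remark}\label{rmk:row}
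The row space of $A$ has the law of the kernel of a standard Gaussian $(N-n)\times N$ matrix. So if the hypothesis holds with $N-n$ in place of $n$, we obtain an $H'$ of the form $A^\top W$ instead.
\end{remark}

The proof needs two lemmas. Below, $\bm A$ denotes left multiplication by $A$ on $\R^{N\times r}$, and $\bm\Gamma$ denotes right multiplication by an $r\times r$ matrix $\Gamma$.

\begin{lemma}\label{lem:det}
Let $J$ be a positive definite operator on $\R^{N\times r}$. Let $D$ have $m<N$ iid rows $N(0,K)$, where $0\prec K\preceq I_N$, and let $\bm D$ be left multiplication by $D$. For every $\Gamma\succ0$,
\[
\E\det(\bm DJ\bm D^\top)\le\kappa_m\,\frac{\det(I+\bm\Gamma J)}{(\det\Gamma)^m},\qquad\kappa_m=\prod_{l=1}^m(l+2r)^r .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:det}]
Replacing $J$ by $\bm\Gamma^{1/2}J\bm\Gamma^{1/2}$, it is enough to treat $\Gamma=\gamma I$. We use induction on $m$, the case $m=0$ being clear. For $0<m<N$ the right side has a minimum over $\gamma>0$, and by rescaling $J$ we may assume it is at $\gamma=1$. Then $P=J(I+J)^{-1}$ has trace $mr$.

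Let $a$ be the first row of $D$ and let $D'$ consist of the others. Let $\bm a:\R^r\to\R^{N\times r}$ send $x$ to $ax^\top$, and put $J'=J-J\bm a(\bm a^\top J\bm a)^{-1}\bm a^\top J$. Schur's formula gives
\[
\det(\bm DJ\bm D^\top)=\det(\bm a^\top J\bm a)\det(\bm D'J'\bm D'^\top),\qquad
\det(I+J')=\det(I+J)\frac{\det(\bm a^\top P\bm a)}{\det(\bm a^\top J\bm a)} .
\]
The operator $J'$ vanishes on the range of $\bm a$ and is positive definite on matrices with columns in $a^\perp$. Given $a$, apply the induction hypothesis in $a^\perp$. This yields
\[
\E\det(\bm DJ\bm D^\top)\le\kappa_{m-1}\det(I+J)\,\E\det(\bm a^\top P\bm a).
\]
Let $\bar P$ be the average of the $r$ diagonal $N\times N$ blocks of $P$. Then $0\preceq\bar P\preceq I$ and $\Tr\bar P=m$. The AM--GM inequality gives $\det(\bm a^\top P\bm a)\le(a^\top\bar Pa)^r$. The cumulants of $a^\top\bar Pa$ are $2^{j-1}(j-1)!\Tr(K\bar P)^j$, which lie between $0$ and those of $\chi^2_m$. Hence $\E(a^\top\bar Pa)^r\le\E(\chi_m^2)^r\le(m+2r)^r$.
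\end{proof}

The next lemma shows that projecting $A$ onto a convex minimizer gives a nearly Gaussian matrix, up to a correction of operator norm at most $\sqrt n$.

\begin{lemma}\label{lem:density}
Let $2r\le n\le N$, and let $\varphi$ be smooth on $\R^{N\times r}$ with $\zeta I\preceq\nabla^2\varphi\preceq2I$ for some $\zeta>0$. Let $\Xi\in\R^{n\times r}$ be standard Gaussian and independent of $A$. Let $\hat W$ minimize $\varphi(A^\top W)-\ip\Xi W$, and put $\hat O=\hat W(\hat W^\top\hat W)^{-1/2}$. Let $\mathcal E_0$ be the event that $A$, $\hat W$ and $\nabla\varphi(A^\top\hat W)$ have Frobenius norm at most $N^{110}$. There is a random matrix $\Delta$ with $\|\Delta\|_{\rm op}\le\sqrt n$ such that $\hat G=A^\top\hat O+\Delta$ satisfies
\[
\P(\mathcal E_0,\ \hat G\in\mathcal A)\le N^{Cr^2}\,\P(G\in\mathcal A)
\]
for all Borel sets $\mathcal A$, where $G\in\R^{N\times r}$ is standard Gaussian.
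\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:density}]
Write $\phi$ for the standard Gaussian density in any dimension. For $W\in\R^{n\times r}$, put $H=\nabla\varphi(A^\top W)$, $J=\nabla^2\varphi(A^\top W)$ and $Q=I+H^\top H$. For almost every $A$, the map $W\mapsto AH$ is a diffeomorphism sending $\hat W$ to $\Xi$. So, given $A$, the minimizer has density
\begin{equation}\label{eq:dens}
\phi(AH)\det(\bm AJ\bm A^\top).
\end{equation}
In particular $\hat W$ has full rank almost surely.

\emph{The correction.} Round the entries of $Q$ to multiples of $1/(2nr)$ and add $I/(2n)$. The result $\bar Q$ satisfies $Q\preceq\bar Q\preceq(1+1/n)Q$. It takes at most $N^{Cr^2}$ values on $\mathcal E_0$, so it suffices to bound the contribution of one fixed value. Write $W=OL$ with $L=(W^\top W)^{1/2}$. Let $\Gamma\succ0$ be the solution of $\Gamma\bar Q\Gamma=nL^2$, and set
\[
K=\Gamma L^{-1},\qquad\Delta=HK .
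\]
Since $K^\top\bar QK=nI$, we have $\|\Delta\|_{\rm op}\le\sqrt n$.

Fix $W$ and complete $O$ to an orthogonal matrix $[O,O_\perp]$. The matrices $Z=A^\top O$ and $D=O_\perp^\top A$ are independent and standard Gaussian, and $D$ has $m=n-r$ rows. Both $H$ and $J$ are functions of $ZL$. On $\mathcal E_0$, Fischer's determinant inequality bounds (\ref{eq:dens}) by
\[
N^{Cr^2}\,\phi(Z^\top H)\,\phi(DH)\det(\bm DJ\bm D^\top).
\]
We integrate over $D$, then $Z$, then $W$.

\emph{Integration over $D$.} The weight $\phi(DH)$ has mean $(2\pi)^{-mr/2}(\det Q)^{-m/2}$, and it tilts the rows of $D$ to covariance $(I+HH^\top)^{-1}$. Also $\det\Gamma=n^{r/2}\det L\,(\det\bar Q)^{-1/2}$. Lemma~\ref{lem:det} therefore gives
\[
\E_D\big[\phi(DH)\det(\bm DJ\bm D^\top)\big]\le e^{r/2}\kappa_m(2\pi n)^{-mr/2}(\det L)^{-m}\det(I+\bm\Gamma J).
\]

\emph{Integration over $Z$.} Consider the map $Z\mapsto\hat G=Z+HK$. With $V=ZL$ we have $\hat GL=V+\nabla\varphi(V)\Gamma$, so its Jacobian is $\det(I+\bm\Gamma J)$. It is injective because $V\Gamma^{-1}+\nabla\varphi(V)$ is the gradient of a strictly convex function. From $2\ip{H^\top Z}K\le\|Z^\top H\|_F^2+\|K\|_F^2$ we get
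\[
\|\hat G\|_F^2\le\|Z\|_F^2+\|Z^\top H\|_F^2+\Tr(K^\top QK)\le\|Z\|_F^2+\|Z^\top H\|_F^2+nr .
\]
Thus $\phi(Z)\phi(Z^\top H)\le e^{nr/2}\phi(\hat G)$. After changing variables, the integral over $Z$ contributes at most $e^{nr/2}\,\P(G\in\mathcal A)$.

\emph{Integration over $W$.} The number $\det L$ is the product over $j$ of the distance from column $j$ of $W$ to the span of the earlier columns. Integrate the columns from last to first, using polar coordinates orthogonally to that span. The radial exponent is $n-j-m=r-j\ge0$. By Stirling's formula,
\[
\int_{\|W\|_F\le N^{110}}(\det L)^{-m}\,dW\le N^{Cr^2}\prod_{j=1}^r\operatorname{area}(\mathbb S^{n-j})\le N^{Cr^2}\Big(\frac{2\pi e}n\Big)^{nr/2}.
\]

Finally, $\kappa_m\le((n+r)!)^r\le N^{Cr^2}(n/e)^{nr}$. The factors that are exponential in $n$ cancel:
\[
(n/e)^{nr}\,(2\pi n)^{-nr/2}\,e^{nr/2}\,(2\pi e/n)^{nr/2}=1 .\qedhere
\]
\end{proof}

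\begin{proof}[Proof of Theorem \ref{thm:compare}]
We may assume $H\ne0$, so that $\lambda\le N$. Enlarging $C_0$, we may also assume $t\ge2$ and $n\ge2r$. Restrict the rows to the range of $\E H^\top H$ and change basis, so that $\E H^\top H=I$. Multiplying $G$ on the right by the polar factor of $\E G^\top H$, we may take $G\in\R^{N\times r}$ and $\E G^\top H\succeq\sqrt\lambda\,I$. Shift and scale $F$ so that $u=F(H)$ has mean zero, and either $\E|u|=1$ or $u=0$ almost surely.

\emph{Step 1: separation.} Let $\mathcal D$ be the set of $V$ for which some $s\ge0$ satisfies
\[
\ip Vh\le sy\quad\text{for all $(h,y)$ in the support of $(H,u)$},
\]
and let $s(V)$ be the least such $s$. If $u=0$ then $s(V)=0$. Otherwise $su_-\le\|V\|_F\|H\|_F$ and $\E u_-=1/2$. In both cases $s(V)\le2\sqrt r\|V\|_F$. Hence $\mathcal D$ is a closed convex cone, on which $s(\cdot)$ is lower semicontinuous.

Suppose that the conclusion fails for some $A$. If $u\neq0$, separate the origin from the convex set $\{(AH',y):y\ge F(H')\}$. This gives $(W,s)\ne0$ with $s\ge0$ and $\ip{A^\top W}H\le su$ almost surely, and $W\ne0$ because $u$ takes negative values. If $u=0$, separate the origin from $A\{F\le0\}$ instead. Either way, $A^\top W\in\mathcal D$ for some $W$ with $\|W\|_F=1$. Assume that this event has probability greater than $e^{-t^2}$. We derive a contradiction.

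\emph{Step 2: a minimizer close to $\mathcal D$.} Let $\beta=3N$ and $\zeta=N^{-100}$. Let $\mathcal E$ be the event that such a $W$ exists with $\ip\Xi W\ge1$, that $\|A\|_F,\|\Xi\|_F\le\beta$, and that the least singular value $\sigma_n(A)$ is at least $1$. We use Gaussian concentration and the bound $\P(\sigma_n(A)<\sqrt N-\sqrt n-2t)\le e^{-2t^2}$ \citep{ds}. They give
\[
\P(\mathcal E)\ge0.15e^{-t^2}-3e^{-2t^2}\ge e^{-t^2}/20 .
\]
Convolve $\frac12\dist(\cdot,\mathcal D)^2$ with a smooth probability density on the unit ball, and add $\frac\zeta2\|\cdot\|_F^2$. Call the result $\varphi$, and define $\hat W$ as in Lemma~\ref{lem:density}. On $\mathcal E$, the objective at $W/(\zeta\beta^2)$ is at most $-1/(4\zeta\beta^2)$. So $\varphi(A^\top\hat W)+1/(4\zeta\beta^2)\le\beta\|\hat W\|_F$, which implies
\[
\frac1{4\zeta\beta^3}\le\|\hat W\|_F\le\frac{2\beta}\zeta,\qquad
\dist(A^\top\hat W,\mathcal D)\le1+\sqrt{2\beta\|\hat W\|_F}\le N^{-40}\|\hat W\|_F .
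\]
In particular $\mathcal E\subseteq\mathcal E_0$. Put $\hat L=(\hat W^\top\hat W)^{1/2}/\|\hat W\|_F$. Let $V$ be the projection onto $\mathcal D$ of $A^\top\hat W/\|\hat W\|_F=(\hat G-\Delta)\hat L$. Note that $\|V\|_F$ and $\|\hat G-\Delta\|_F$ are at most $\beta$ on $\mathcal E$.

\emph{Step 3: coupling.} Partition the possible values of $(\hat L,s(V))$ into $N^{Cr^2}$ cells of diameter $N^{-10}$. Some cell corresponds to an event $\mathcal E'\subseteq\mathcal E$ of probability at least $e^{-t^2}N^{-Cr^2}$. Condition on $\mathcal E'$. By Lemma~\ref{lem:density}, the density of $\hat G$ with respect to Gaussian measure is at most $e^\ell$, where $\ell=t^2+Cr^2\log N$.

By \citet{talagrand}, the squared quadratic Wasserstein distance to Gaussian measure is at most twice the relative entropy. We can therefore couple the conditioned variables with $(G,H)$ so that $\E\|\hat G-G\|_F^2\le2\ell$. For each unit vector $x$ we have $\E|Hx|^2=1$, and hence
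\[
\E\ip{(\hat G-\Delta)x}{Hx}\ge\sqrt\lambda-\sqrt{2\ell}-\sqrt n\ge1
\]
if $C_0$ is large. Let $L_0$ be one value of $\hat L$ on $\mathcal E'$. It is positive semidefinite with trace at least $1$, so $\E\ip{(\hat G-\Delta)L_0}H\ge1$. Also $\|V-(\hat G-\Delta)L_0\|_F\le4N^{-9}$, whence $\E\ip VH\ge1/2$.

On the other hand, $\ip VH\le s(V)u$. Since $\E u=0$ and $s(V)$ varies by at most $N^{-10}$, we get $\E\ip VH\le N^{-10}$. This is the contradiction.
\end{proof}

\section{Tracking the Transition in Every Dimension}\label{sec:track}

We now prove Theorem~\ref{thm:main}. Rotate $\R^B$ so that $\Theta$ is diagonal, and write $M=M(\eps,\Theta)$. The first lemma turns the formula for $M$ into aligned matrices.

\begin{lemma}\label{lem:witness}
(a) For $0<R\le1$ there is an $NR^2(1-M)$-aligned $V\in\R^{N\times B}$ with $V_S=U$ and $\|V_{S^c}\|_{2,\infty}\le R$.

(b) If $R\ge1$, $\delta'>0$ and $1-\delta'>R^2(1-M)$, there is an $N\delta'$-aligned $H\in\R^{N\times B}$ with
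\[
\ip U{\E H_S}+R\,\E\|H_{S^c}\|_{2,1}<0 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:witness}]
Replacing $v(g)$ by the average of $Dv(Dg)$ over diagonal sign matrices $D$ preserves $c_b$, and does not increase $n_b$ or $\sup|v|$. For such a symmetrized $v$ and a standard Gaussian $G\in\R^{N\times B}$, define $V_S=U$ and $V_j=v(G_j)$ for $j\notin S$. Then
\begin{equation}\label{eq:moments}
\E G^\top V=N(1-\eps)\operatorname{diag}(c_b),\qquad\E V^\top V=N\operatorname{diag}(n_b^2),
\end{equation}
with zeros where $\theta_b=0$. Part (a) follows by taking $R$ times the optimizer in (\ref{eq:M2}).

For (b), put $\rho=\sqrt{1-\delta'}$ and $\Phi_b(v)=(1-\eps)c_b(v)-\rho\,n_b(v)$ for $\theta_b>0$. These functions are concave and continuous on the weakly compact convex set $\{v\in L^2:|v|\le R\}$. Applying (\ref{eq:M2}) to $v/R$ shows that $\min_b\Phi_b(v)<0$ on this set. By the minimax theorem, there are weights $w_b\ge0$ with $\max_v\sum_bw_b\Phi_b(v)<0$.

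Take a symmetrized maximizer $v$ and its matrix $V$. Put
\[
p_b=\rho w_b/n_b(v),\qquad h_b=w_bg_b-p_bv_b,\qquad H=G\operatorname{diag}(w)-V\operatorname{diag}(p),
\]
with $w_b=p_b=0$ where $\theta_b=0$. The gradient of $\sum w_b\Phi_b$ at $v$ is $(1-\eps)h$, so optimality gives $\E\ip hv=R\,\E|h|$. Therefore
\[
(1-\eps)R\,\E|h|=\sum_bw_b\Phi_b(v)+\eps\sum_bp_b\theta_b<\eps\sum_bp_b\theta_b .
\]
Multiplied by $N$, this is the required inequality. By (\ref{eq:moments}), $\E G^\top H$ and $\E H^\top H$ are diagonal. Column $b$ of $H$ is within relative $L^2$ distance $\rho$ of $w_b$ times column $b$ of $G$. So $H$ is $N\delta'$-aligned by (\ref{eq:angle}).
\end{proof}

Theorem~\ref{thm:compare} says nothing once there are more than $\sqrt N$ columns. However, right multiplication preserves alignment, the equation $AH=0$, and the form $A^\top W$. This allows us to reduce the number of columns.

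\begin{lemma}\label{lem:jl}
For $0<\xi<1$ there is a random $\Pi\in\R^{B\times r}$, with $r\le\min\{B,C\xi^{-2}\log N\}$, such that:
\begin{enumerate}
\item[(i)] for fixed matrices $Z,Z'$ of the same size, $\P(\ip{Z\Pi}{Z'\Pi}\le\ip Z{Z'})\ge1/60$;
\item[(ii)] if $Z$ is integrable, independent of $\Pi$ and has at most $N$ rows, and $q\in\{1,\infty\}$, then $\E_Z\|Z\Pi\|_{2,q}\le(1+\xi)\E\|Z\|_{2,q}$ with probability at least $0.999$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:jl}]
Let $r_0=\lceil C'\xi^{-2}\log N\rceil$ with $C'$ large. If $B\le r_0$, take $\Pi=I_B$. Otherwise give $\Pi$ iid $N(0,1/r_0)$ entries and $r_0$ columns. Then (i) follows from (\ref{eq:quad}). For (ii), let $d$ be the largest value of $(|\Pi^\top Z_j|/|Z_j|-1)_+$ over the nonzero rows. Then $\|Z\Pi\|_{2,q}\le(1+d)\|Z\|_{2,q}$. Gaussian concentration gives $\E_\Pi d\le C\sqrt{\log N/r_0}\le\xi/1000$. Apply Markov's inequality to $\E_Z[d\,\|Z\|_{2,q}]$.
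\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may assume $\eta\le1$. Put $\xi=\eta/20$ and $t=2\xi\sqrt N$, and take $\Pi$ from Lemma~\ref{lem:jl}, independent of $A$. The hypothesis on $\eta$ ensures that $C_0r\sqrt{\log N}\le\xi\sqrt N$. Thus Theorem~\ref{thm:compare} applies whenever $\lambda\le N$ exceeds the codimension by at least $10\xi N$.

(a) Take $V$ from Lemma~\ref{lem:witness}(a) with $R=1-4\xi$. Its alignment is at least $N(1-M-8\xi)\ge N-n+12\xi N$. Call $\Pi$ \emph{good} if $\E_V\|V_{S^c}\Pi\|_{2,\infty}\le(1+\xi)R$. For good $\Pi$, apply Remark~\ref{rmk:row} to $V\Pi$, with $F(Z)=\|Z_{S^c}\|_{2,\infty}$ if $Z_S=U\Pi$ and $F(Z)=\infty$ otherwise. Except with probability $e^{-t^2}$, there is $V'=A^\top W$ with
\begin{equation}\label{eq:cert}
V'_S=U\Pi,\qquad\|V'_{S^c}\|_{2,\infty}\le(1+\xi)R .
\end{equation}

Now fix an $A$ for which $X$ is not the unique solution. By convexity, some $H\neq0$ has $AH=0$ and $\ip U{H_S}+\|H_{S^c}\|_{2,1}\le0$. Since $M\ge\eps$ we have $n\ge k$, so almost surely $H_{S^c}\ne0$. With probability at least $1/60-0.002>1/100$, the matrix $\Pi$ is good and satisfies
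\[
\ip{U\Pi}{H_S\Pi}\le\ip U{H_S},\qquad\|H_{S^c}\Pi\|_{2,1}\le(1+\xi)\|H_{S^c}\|_{2,1}.
\]
For these $\Pi$, no $V'$ as in (\ref{eq:cert}) exists, since it would give
\[
0=\ip{V'}{H\Pi}\le\ip U{H_S}+(1+\xi)^2R\,\|H_{S^c}\|_{2,1}<0 .
\]
By Fubini's theorem, such $A$ have probability at most $100e^{-t^2}=100e^{-\eta^2N/100}$.

(b) Take $H$ from Lemma~\ref{lem:witness}(b) with $R=1+4\xi$ and $\delta'=M-10\xi\ge\delta+10\xi$. This is allowed because $R^2<1+10\xi$. Define
\[
F_\Pi(Z)=\ip{U\Pi}{Z_S}+(1+\xi)\|Z_{S^c}\|_{2,1},
\]
and now call $\Pi$ good if $\E_HF_\Pi(H\Pi)<0$. Since $(1+\xi)^2\le R$, Lemma~\ref{lem:jl} shows that $\Pi$ is good with probability at least $1/60-0.001$. For good $\Pi$, except with probability $e^{-t^2}$, Theorem~\ref{thm:compare} gives $H'$ with $AH'=0$ and $F_\Pi(H')<0$.

Fix an $A$ for which $X$ is a solution. By the optimality conditions, some $V=A^\top W$ has $V_S=U$ and $\|V_{S^c}\|_{2,\infty}\le1$. With probability above $1/100$, $\Pi$ is good and $\|V_{S^c}\Pi\|_{2,\infty}\le1+\xi$. For these $\Pi$, every $H'$ with $AH'=0$ has $F_\Pi(H')\ge\ip{V\Pi}{H'}=0$. Fubini's theorem finishes the proof as before.
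\end{proof}

\section{The Limit of All Convex Penalties}

In this section $B$ is fixed, $N\to\infty$ and $n/N\to\delta\in(0,1)$.

\paragraph{Assumption 1.} The rows of $X$ are iid with law $\mu=(1-\eps)\delta_0+\eps\nu$ and independent of $A$. Here $\delta_0$ is the point mass at zero, and $\nu$ has a density on $\R^B$ and a finite second moment.

\medskip
A \emph{penalty} is a proper lower semicontinuous convex function $f:\R^{N\times B}\to(-\infty,\infty]$. It may depend on $N$, $n$ and $\mu$, but not on $A$ or $X$. It need not be separable, symmetric or efficiently computable. It \emph{succeeds} if $X$ is the unique minimizer of $f$ on $\{Z:AZ=Y\}$.

Let $x\sim\mu$ be independent of $g$, and let $L^2$ denote the square integrable $\R^B$-valued functions of $(x,g)$. We call $V\in L^2$ $\lambda$-aligned if $(\E gV^\top)^\top(\E gV^\top)\succeq\lambda\E VV^\top$, and \emph{nondegenerate} if $\E VV^\top\succ0$. At a nondegenerate $V$, the largest such $\lambda$ is continuous in $L^2$. Define
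\[
M_\star(\mu)=1-\sup\big\{\lambda:\ \text{some nondegenerate $\lambda$-aligned $V$ satisfies $V\in\partial\psi(x)$ a.s.}\big\},
\]
where $\psi$ ranges over proper lower semicontinuous convex functions on $\R^B$.

\begin{theorem}\label{thm:all}
Make Assumption 1.
\begin{enumerate}
\item[(a)] If $\delta>M_\star(\mu)$, there is a convex $\psi$ for which the penalty $\sum_i\psi(Z_i)$ succeeds with probability tending to $1$.
\item[(b)] If $\delta<M_\star(\mu)$, every sequence of penalties succeeds with probability tending to $0$.
\item[(c)] We have $M_\star(\mu)\le M_\BST(\eps,B)$. Equality holds if, for some invertible $T$, the direction $Tx/|Tx|$ is uniform on the sphere under $\nu$. This includes every $\nu=N(0,\Sigma)$ with $\Sigma\succ0$.
\end{enumerate}
\end{theorem}

The idea behind (b) is that no convex penalty can, on average, increase when the rows move down in the convex order. Accordingly, define
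\[
\mathcal K=\{m\in L^2:\ \E\psi(m)\le\E\psi(x)\text{ for all convex }\psi:\R^B\to[0,\infty)\}.
\]
This is a convex set containing $x$. Let $\mathcal T$ be the closed cone generated by $\mathcal K-x$, and let $\mathcal N=\{V:\E\ip Vh\le0\text{ for all }h\in\mathcal T\}$. These two cones are polar to each other. We need three lemmas.

\begin{lemma}\label{lem:ot}
If $V\in\mathcal N$, then $V\in\partial\psi(x)$ almost surely for some proper lower semicontinuous convex $\psi$. On $\{x\ne0\}$, $V$ is almost surely a function of $x$ alone.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:ot}]
Realize any coupling of $V$ with $x'\sim\mu$ on an extension of the probability space. By Jensen's inequality $\E[x'\mid x,g]\in\mathcal K$, so $\E\ip V{x'}\le\E\ip Vx$. Thus $(x,V)$ is an optimal coupling for the quadratic cost. By the Knott--Smith criterion \citep[Theorem 2.12]{villani}, an optimal coupling of two laws with finite second moments is concentrated on the graph of some $\partial\psi$. Finally, $\partial\psi$ has at most one element outside a Lebesgue null set.
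\end{proof}

\begin{lemma}\label{lem:dual}
Let $0<\delta'<1$. If $\mathcal N$ has no nondegenerate $(1-\delta')$-aligned element, then $\mathcal T$ has a nonzero $\delta'$-aligned element $h$. If $\delta'>\eps$, any such $h$ is nondegenerate.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:dual}]
For $L\in\R^{B\times B}$ and $V\in\mathcal N$, consider the risk matrix $\mathcal R=\E(Lg-V)(Lg-V)^\top$. Fix $\kappa>0$ and minimize $\lambda$ over $L\ne0$ and $V\in\mathcal N$, subject to
\[
\Psi(L,V):=\mathcal R+\kappa\|L\|_F^2I-\lambda LL^\top\preceq0 .
\]
By homogeneity we may take $\|L\|_F=1$. The choice $V=0$, $L=I/\sqrt B$ gives $\lambda\le1+\kappa B$, and the minimum is attained by weak compactness. At the minimum $\lambda LL^\top\succeq\kappa I$, so $L$ is invertible. Moreover $\lambda>\delta'$. Otherwise (\ref{eq:angle}), applied to $\ip a{Lg}$ and $\ip aV$ for each $a\neq0$, would make $V$ nondegenerate and $(1-\delta')$-aligned.

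Consider the derivatives of $\Psi$ at the minimizer in directions $(\dot L,\dot V)\in\R^{B\times B}\times\mathcal N$. They form a convex cone. None is negative definite, since then $\lambda$ could be lowered. By separation, some nonzero $P\succeq0$ has nonnegative inner product with all of them. With $h_\kappa=P(Lg-V)$, this says that
\[
h_\kappa\in\mathcal T,\qquad\E h_\kappa g^\top=\lambda PL-\kappa(\Tr P)L .
\]
Also $\E h_\kappa h_\kappa^\top=P\mathcal RP\preceq\lambda(PL)(PL)^\top$. Scale $P$ so that $\|PL\|_F=1$. Then $\kappa\|P\|_F^2\le\lambda$, and so $\kappa\Tr P\le\sqrt{\kappa\lambda B}$.

Along a sequence $\kappa\to0$ we have $\lambda\to\lambda_0\ge\delta'$, $PL\to K\ne0$, and $h_\kappa\to h\in\mathcal T$ weakly. In the limit $\E hg^\top=\lambda_0K$ and $\E hh^\top\preceq\lambda_0KK^\top$. So $h$ is nonzero and $\lambda_0$-aligned.

For the last claim, suppose that $h\in a^\perp$ almost surely for some unit vector $a$. Let $P_0$ be the projection onto $a^\perp$, and put $\psi_s(z)=\max\{|P_0z|,s|\ip az|\}$. Choose $V\in\partial\psi_s(x)$ with $V=h/|h|$ on $\{x=0,\,h\ne0\}$. The subgradient inequality shows that $V\in\mathcal N$. Hence
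\[
0\ge\E\ip hV\ge\E\big[|h|;\ x=0\big]-\E\big[|h|;\ x\ne0,\ |P_0x|\ge s|\ip ax|\big].
\]
The last term vanishes as $s\to\infty$, because $\nu(a^\perp)=0$. So $h=0$ on $\{x=0\}$, and Cauchy--Schwarz gives $\delta'\le\eps$.
\end{proof}

\begin{lemma}\label{lem:fail}
If $\mathcal T$ has a nondegenerate $\delta'$-aligned element with $\delta'>\delta$, then every sequence of penalties succeeds with probability tending to $0$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:fail}]
By continuity and scaling, there is $m\in\mathcal K$ such that $m-x$ is nondegenerate and $\delta''$-aligned with $\delta''>\delta$. Since $\E|m|^2\le\E|x|^2$,
\begin{equation}\label{eq:inward}
\E\ip x{m-x}\le-\tfrac12\E|m-x|^2<0 .
\end{equation}
Fix $p\in(0,1)$, and let $q=\inf\{s:\P(f(X)\le s)\ge p\}$, so that $\P(f(X)<q)\le p$. If $q=\infty$, the success probability is at most $p$. Otherwise $K=\{f\le q\}$ is closed and convex, and $\P(X\in K)\ge p$.

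The function $d=\dist(\cdot,K)$ is convex and $1$-Lipschitz. Let $X'$ be an independent copy of $X$. Replacing $X_i$ by $X_i'$ lowers $d(X)$ by at most $|D_i||X_i-X_i'|$, where $D\in\partial d(X)$ has $\|D\|_F\le1$. The Efron--Stein inequality thus gives
\[
\operatorname{Var}d(X)\le\E\max_i|X_i-X_i'|^2=o(N).
\]
As $d(X)=0$ with probability at least $p$, it follows that $\E d(X)^2=o(N)$, uniformly in $f$.

Let $G$ be standard Gaussian and independent of $X$, and let $Z$ have rows $m(X_i,G_i)$. Applying the definition of $\mathcal K$ to one row at a time gives $\E d(Z)^2\le\E d(X)^2=o(N)$. Define $H$ by letting $X+H$ be the projection of $Z$ onto $K$. Then $\E\|H-(Z-X)\|_F^2=o(N)$.

Condition on $X$. By the law of large numbers and (\ref{eq:inward}), with probability tending to $1$ over $X$, the matrix $H$ is $N(\delta+\delta'')/2$-aligned and $\E_G\ip XH<0$. Apply Theorem~\ref{thm:compare} with $t=N^{1/4}$, taking $F(H')=\ip X{H'}$ if $X+H'\in K$ and $F(H')=\infty$ otherwise. With probability tending to $1$, it gives $H'\ne0$ with $AH'=0$ and $f(X+H')\le q$. In that case $f$ can succeed only if $f(X)<q$. So the success probability is at most $p+o(1)$, and $p$ was arbitrary.
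\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
(a) Choose $\psi$ and $V$ in the definition of $M_\star$ with $\lambda>1-\delta$. Replacing them by $\psi+\kappa|\cdot|^2/2$ and $V+\kappa x$ for small $\kappa>0$, we may assume that $\psi$ is strictly convex. Put $f(Z)=\sum_i\psi(Z_i)$. Given $X$, the matrix with rows $V(X_i,G_i)$ lies in $\partial f(X)$. By the law of large numbers it is $N(\lambda-o(1))$-aligned. Apply Remark~\ref{rmk:row}, with $F=0$ on $\partial f(X)$ and $F=\infty$ elsewhere. With probability tending to $1$, $\partial f(X)$ contains a matrix $A^\top W$. Then $X$ is a minimizer, and it is unique by strict convexity.

(b) If $\delta\ge\eps$, choose $\delta'\in(\delta,M_\star(\mu))$ and combine the three lemmas. If $\delta<\eps$, apply Lemma~\ref{lem:fail} to $h=g\mathbf 1\{x\ne0\}$. This $h$ is nondegenerate and $\eps$-aligned, and it lies in $\mathcal T$ by Lemma~\ref{lem:ot}.

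(c) The number $M_\star$ is unchanged by $x\mapsto Tx$ for invertible $T$, since we can replace $V$ by $T^{-\top}V$. For any law with a density, there is an invertible $T$ such that $Tx/|Tx|$ has second moment $I_B/B$ \citep{tyler}. In these coordinates take $\psi=|\cdot|$. Let $V=x/|x|$ for $x\neq0$ and $V=v(g)$ for $x=0$, where $v$ is the symmetrized optimizer in (\ref{eq:M2}). As in (\ref{eq:moments}), this gives $M_\star(\mu)\le M(\eps,I_B/B)=M_\BST(\eps,B)$.

Now suppose that $u=x/|x|$ is uniform under $\nu$. With $\tau$ the minimizer in (\ref{eq:bst}), define
\[
h=(|g|-\tau)_+\frac g{|g|}\ \text{ if }x=0,\qquad h=g-\tau u\ \text{ if }x\ne0 .
\]
The equation for $\tau$ gives $\E gh^\top=\E hh^\top=M_\BST(\eps,B)I_B$. So $h$ is nondegenerate and $M_\BST(\eps,B)$-aligned.

Let $V\in\mathcal N$, take $\psi$ from Lemma~\ref{lem:ot}, and let $\sigma$ be the support function of $\partial\psi(0)$. On $\{x\ne0\}$, monotonicity of $\partial\psi$ gives $\ip Vu\ge\sigma(u)$. In particular $\sigma$ has a finite mean $\bar\sigma$ over the sphere. On $\{x=0\}$ we have $\ip V{g/|g|}\le\sigma(g/|g|)$. Since $V$ does not depend on $g$ when $x\ne0$,
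\[
\E\ip hV\le\big[(1-\eps)\E(|g|-\tau)_+-\eps\tau\big]\bar\sigma=0 .
\]
Thus $h\in\mathcal T$. By Lemma~\ref{lem:fail}, all penalties fail when $\delta<M_\BST(\eps,B)$. Part (a) then gives $M_\star(\mu)\ge M_\BST(\eps,B)$.
\end{proof}

\section{Comparison with SteinSense}

Let $B\ge3$ and $\eta_\JS(y)=(1-(B-2)/|y|^2)_+\,y$. The worst risk per coordinate of this denoiser over $\eps$-sparse priors is
\[
M_\JS(\eps,B)=\eps+(1-\eps)\,\E|\eta_\JS(g)|^2/B\le\eps+2(1-\eps)/B .
\]
\citet{dey} describe the error covariance of SteinSense by the State Evolution
\[
\Sigma_0=\E xx^\top,\qquad\Sigma_{t+1}=\delta^{-1}\Sigma_t^{1/2}\mathcal R_t\Sigma_t^{1/2},
\]
where $\mathcal R_t$ is the second moment matrix of $\eta_\JS(m_t+g)-m_t$ and $m_t=(\Sigma_t/\delta)^{-1/2}x$. They analyze it for symmetric exchangeable priors. To compare it with Theorem~\ref{thm:all}, we remove that hypothesis.

\begin{proposition}\label{prop:stein}
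Make Assumption 1. Then $\Sigma_t\to0$ if $\delta>M_\JS(\eps,B)$, and $\Sigma_t\not\to0$ if $\delta<M_\JS(\eps,B)$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:stein}]
Every $\Sigma_t$ is positive definite. Suppose that its least eigenvalue tends to $0$. Since $\nu$ has a density, $\sup_{|a|=1}\nu\{|\ip ax|\le s\}\to0$ as $s\to0$, so $|m_t|\to\infty$ in $\nu$-probability. The function $\eta_\JS(y)-y$ is bounded and vanishes at infinity. Hence $\mathcal R_t\to M_\JS I_B$, and
\[
(M_\JS/\delta-o(1))\,\Sigma_t\preceq\Sigma_{t+1}\preceq(M_\JS/\delta+o(1))\,\Sigma_t .
\]
For $\delta<M_\JS$ this is a contradiction. For $\delta>M_\JS$ it implies $\Sigma_t\to0$. In the latter case the supposition does hold, because $\Tr\mathcal R_t\le BM_\JS$ and the AM--GM inequality give $\det\Sigma_{t+1}\le(M_\JS/\delta)^B\det\Sigma_t$.
\end{proof}

\begin{remark}
Let $B>2/\eps$ and $\nu=N(0,\Sigma)$ with $\Sigma\succ0$. Theorems~\ref{thm:shape} and~\ref{thm:all} give
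\[
M_\JS(\eps,B)<2\eps-\eps^2<M_\BST(\eps,B)=M_\star(\mu).
\]
For $\delta$ strictly between the two ends, the State Evolution of SteinSense converges to zero, while every convex penalty fails with probability tending to $1$. This includes penalties designed with full knowledge of $\mu$.
\end{remark}

\section{Conclusion}

For noiseless Gaussian measurements, the BlockSoft curve plays two exact roles. It is the lowest transition of $\ell_{2,1}$ minimization over all signals, attained precisely for isotropic row directions. Among the priors of Assumption 1, it is also the highest value of the optimal convex transition, attained for centered Gaussian rows.

We do not expect the error $N^{-1/6}$ in Theorem~\ref{thm:main} to be optimal. Theorem~\ref{thm:all} is proved only for fixed $B$, and it does not apply to reweighted programs whose penalty is built from the data. The noisy problem is also left open.

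\end{document}
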